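# A Short Proof for Model Checking Strategy Logic With Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy Logic with discounting gives a specification a value in $[0,1]$ that decreases when goals are delayed. Mittelmann, Murano and Perrussel stated that, under perfect recall and exponential discounting with rational factors, this value can be compared with a rational threshold in $(k+1)$-EXPTIME, where $k$ is the number of quantifier alternations. We give a short and complete proof of this bound and of $k$-EXPSPACE-hardness. We use the usual history-based semantics and measure alternation by nested quantifier blocks. The proof turns the comparison into a Boolean formula with one extra proposition, the tick of a slow clock. A parity game then decides what happens under all sufficiently slow clocks.

## 1 Introduction

This paper aims to give a simple explanation of why exponential discounting does not raise the cost of model checking Strategy Logic (SL) [Mogavero et al., 2014]. The discounted logic $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ was introduced by Mittelmann et al. [2023], whose main theorem is the $(k+1)$-EXPTIME bound for perfect recall.

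Their proof sketch merges the tree automata for SL with the word automata for discounted LTL of Almagor et al. [2014]. It uses an extended closure, two kinds of states, auxiliary formulas for extreme values, and transition rules for every operator and inequality. It also has a gap. The word automata are exact only on ultimately periodic plays, and the tree automaton asserted in their Lemma 1 need not exist (Section 4).

**Contribution.** We prove the theorem for rational discount factors and thresholds written in binary, with the semantics and alternation count fixed in Section 3. There are three steps.

1. Thresholds are pushed through the formula. The one comparison that cannot be unfolded finitely, "a discounted until is positive", becomes "the until is fulfilled by the second tick".
2. The resulting Boolean formula is turned into a tree automaton by the ordinary tableau.
3. The clock is removed by adding a token to the emptiness game of that automaton.

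Discounting is gone after the first step, before any automaton is built. The upper bound relies on two classical results only: alternation removal for tree automata, and the solution of parity games by positional strategies. It uses no model-checking theorem for SL or discounted LTL.

**Outline.** Section 2 credits earlier work and Section 3 fixes the logic. Section 4 shows the obstacle on a small game. Section 5 contains the proofs, and Section 6 concludes.

## 2 Related Work

The propagation of thresholds through discounted operators is due to Almagor et al. [2014]. So is the idea that the order on thresholds saves an exponential in the construction of a nondeterministic automaton. They also observed that positivity of a discounted formula is not $\omega$-regular and compared it with promptness. The quantitative logic $\mathrm{SL}[\mathcal F]$ [Bouyer et al., 2019] avoids this difficulty because each formula takes finitely many values on a given model.

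Our clock is a form of the alternating-color technique of Kupferman et al. [2009]. Clocks serve the same purpose for temporal cost functions [Colcombet et al., 2010]. Prompt Strategy Logic was shown decidable by Fijalkow et al. [2018] using automata with counters, which we do not need. Obtaining a bound from a finite-memory winning strategy is a familiar argument [Kupferman et al., 2009; Bojańczyk, 2015]. We apply it to both players, so that the clock costs no quantifier alternation.

The tableau follows Vardi and Wolper [1994]. The encoding of strategies as tree labels and the reduction for the lower bound follow Mogavero et al. [2014].

## 3 Strategy Logic With Discounting

Fix propositions $\mathrm{AP}$, a finite nonempty set of agents $\mathrm{Ag}$, variables $\mathrm{Var}$, and a set $\mathcal D$ of non-increasing functions $d:\mathbb N\to[0,1]$ that tend to $0$.

**Definition 1.** Formulas are given by
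$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists s\,\varphi\mid(a,s)\varphi\mid \mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf U_d\,\varphi ,$$
with $p\in\mathrm{AP}$, $s\in\mathrm{Var}$, $a\in\mathrm{Ag}$ and $d\in\mathcal D$. In a *sentence*, every variable is quantified and every temporal operator lies under a binding for each agent.

We use the usual abbreviations $\top,\bot,\wedge,\to,\forall,\mathbf F,\mathbf G,\mathbf F_d$. A function $d(i)=\lambda^i$ with $\lambda\in(0,1)\cap\mathbb Q$ is called *exponential*, and we then write $\mathbf U_\lambda$ and $\mathbf F_\lambda$. One formula may use several factors $\lambda$.

**Definition 2.** A *concurrent game structure* (CGS) $\mathcal G=(\mathrm{Ac},V,v_\iota,\delta,\ell)$ has finite sets of actions and positions, an initial position, a transition function $\delta:V\times\mathrm{Ac}^{\mathrm{Ag}}\to V$, and a labeling $\ell:V\to2^{\mathrm{AP}}$.

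A *history* is a word $h\in V^+$. Allowing words that no play produces is harmless. A *perfect-recall strategy* maps histories to actions, and it is *memoryless* if it depends only on the last position. An *assignment* $\chi$ maps agents and variables to strategies. From $h$ it generates the histories
$$h_0=h,\qquad h_{i+1}=h_i\cdot\delta\big(\mathrm{last}(h_i),(\chi(a)(h_i))_{a\in\mathrm{Ag}}\big).$$

**Definition 3.** The value $[\![p]\!]_\chi(h)$ is $1$ if $p\in\ell(\mathrm{last}(h))$ and $0$ otherwise. Negation is $x\mapsto1-x$, disjunction is maximum, and
$$
\begin{aligned}
[\![\exists s\,\alpha]\!]_\chi(h)&=\sup_\sigma\,[\![\alpha]\!]_{\chi[s\mapsto\sigma]}(h),\\
[\![(a,s)\alpha]\!]_\chi(h)&=[\![\alpha]\!]_{\chi[a\mapsto\chi(s)]}(h),\\
[\![\mathbf X\alpha]\!]_\chi(h)&=[\![\alpha]\!]_\chi(h_1),\\
[\![\alpha\,\mathbf U_d\,\beta]\!]_\chi(h)&=\sup_{i\ge0}\,\min\Big(d(i)[\![\beta]\!]_\chi(h_i),\ \min_{j<i}d(j)[\![\alpha]\!]_\chi(h_j)\Big).
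\end{aligned}
$$
The clause for $\mathbf U$ is the last one with $d\equiv1$.

Mittelmann et al. display only the current position in their semantics. We keep the history, as their inclusion of SL and their tree encoding require. We also write $\sup$ for their $\max$, which need not be attained.

**Normal form.** Rename the variables of a sentence so that each is quantified once. Annotate each temporal operator with the map $b:\mathrm{Ag}\to\mathrm{Var}$ of bindings in force there, and erase the bindings. The operator now moves from $h$ to its *$b$-successor*, obtained when each agent $a$ plays $\chi(b(a))(h)$. Delete vacuous quantifiers and double negations.

A subformula is *closed* if it has no free variable, annotations included. Its value depends only on $\mathrm{last}(h)$, because strategies can be shifted between histories that end in the same position.

A *block* is a subformula $\exists\bar s\,\psi$ that starts with a maximal string of existential quantifiers. A universal string is thus a negated block. If a non-closed block is separated from the enclosing block only by Boolean connectives, with an even number of negations, we merge the two by the prenex laws.

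**Alternation.** The *rank* of a block $\exists\bar s\,\psi$ is one plus the largest rank of a non-closed outermost block of $\psi$, or $1$ if there is none. A sentence has *at most $k$ alternations* if all its ranks are at most $k+1$.

**Remark 1.** Mittelmann et al. do not define $k$. Like that of Mogavero et al. [2014], our count charges for switches between $\exists$ and $\forall$ and treats subsentences as atoms. It also charges for a non-closed block under a temporal operator, as in $\exists s\,\mathbf G\,\exists s'$, since $\mathbf G$ is itself a universal quantifier. The construction of Mittelmann et al. likewise removes alternation at such a quantifier, and Finkbeiner et al. [2015] use a similar convention.

## 4 Discounting in a One-Agent Game

Let $\mathcal G_0$ have one agent $a$, with $V=\mathrm{Ac}=\{0,1\}$ and $\delta(v,c)=c$, and let $p$ hold only at position $1$. Adapting Remark 1 of Almagor et al. [2014], consider
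$$\eta=\mathbf G(\mathbf Fp\to\mathbf F_\lambda p).$$
Its value is positive exactly when the finite waiting times for $p$ are bounded. This holds on every ultimately periodic play, but not on every play.

A parity tree automaton that rejects some strategy rejects a regular one [Rabin, 1972], and a regular strategy produces an ultimately periodic play. Hence no such automaton recognizes $[\![\eta]\!]>0$, contrary to Lemma 1 of Mittelmann et al. [2023].

Sentences are affected too. The sentence $\forall s\,(a,s)\eta$ has value $0$, although erasing its discount gives a tautology. Positivity requires one bound on the waiting times, common to all strategies. The clock below supplies that bound.

## 5 Model Checking SL With Discounting

**Definition 4.** Given a CGS, a sentence $\varphi$ and a rational $\vartheta\in[0,1]$, the *model-checking problem* asks whether $[\![\varphi]\!](v_\iota)\ge\vartheta$.

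Rationals are written in binary, and $n$ is the size of the whole input.

### 5.1 Memoryless Strategies

For completeness we include the easier theorem of Mittelmann et al., proved by essentially their recursion.

**Theorem 1.** *Suppose the functions in $\mathcal D$ have rational values computable in polynomial space, output included. Then model checking with memoryless strategies is PSPACE-complete.*

*Proof.* Under a memoryless assignment, values depend only on the current position, and every position of a play first appears at an index below $|V|$. In an until, the term for a later visit to a position is at most the term for the first visit. So only indices $i<|V|$ matter.

Evaluate the sentence recursively, enumerating strategies at quantifiers. Every value arises from $0$ or $1$ by at most $n$ operations $x\mapsto1-x$ or $x\mapsto d(i)x$, so it has polynomial length. The recursion therefore uses polynomial space.

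For hardness, evaluate a quantified Boolean formula on $\mathcal G_0$. Quantify a strategy $s_q$ in place of each variable $q$, and replace the atom $q$ by $(a,s_q)\mathbf Xp$. ∎

### 5.2 Perfect Recall

Fix an instance in normal form with exponential discounting. By "subformula" we mean an occurrence. A quantity is *$r$-exponential* if it is bounded by a tower of $r$ twos topped by a polynomial in $n$.

**Automata and games.** We use alternating and nondeterministic parity automata (APT and NPT) on trees with direction set $V$. A sequence of priorities is accepting if the largest one seen infinitely often is even. We need the following facts.

* **(A)** An APT with $m$ states is complemented by dualization. It has an equivalent NPT with $2^{\mathrm{poly}(m)}$ states and $\mathrm{poly}(m)$ priorities, computable in time $2^{\mathrm{poly}(m,|V|)}$ times a polynomial in the size of the APT [Muller and Schupp, 1995].
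* **(B)** In a parity game of size $m$ with $c$ priorities, one player has a positional winning strategy from the initial vertex. That player can be found in time $m^{O(c)}$ [Emerson and Jutla, 1991; Zielonka, 1998].

#### From discounting to a clock

Call a subformula $\psi$ *strict* if it lies under an odd number of negations, and *weak* otherwise. Let $\rhd_\psi$ be $>$ in the first case and $\ge$ in the second.

Each $\psi$ receives a set $T_\psi\subseteq[0,1]$ of thresholds, starting from $T_\varphi=\{\vartheta\}$. A negation hands $\{1-t:t\in T_\psi\}$ to its argument, and every other operator hands down $T_\psi$. For $\psi=\alpha\,\mathbf U_\lambda\,\beta$, the set $T_\psi$ is first closed under $t\mapsto t/\lambda$ within $[0,1]$.

These sets are computable in exponential time. Suppose $t>0$ has denominator at most $2^B$. Since $\lambda\le1-2^{-n}$, we have $\lambda^{2^n}<1/2$, so $t/\lambda^i\le1$ forces $i\le2^nB$. The denominator of $t/\lambda^i$ is then at most $2^{B(1+n2^n)}$. At most $n$ such closures are nested. Hence $B\le2^{O(n^2)}$ throughout, and $|T_\psi|\le2^{O(n^3)}$.

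For $t\in T_\psi$ we define a Boolean formula $\psi^t$, intended to express $[\![\psi]\!]\rhd_\psi t$. For a proposition, $p^t$ is whichever of $\top,p,\bot$ expresses this exactly. Put $(\neg\alpha)^t=\neg\alpha^{1-t}$, and let the superscript distribute over $\vee$, $\exists$, $\mathbf X$ and $\mathbf U$. For $\psi=\alpha\,\mathbf U_\lambda\,\beta$, put
$$
\psi^t=\begin{cases}
\bot&\text{if }t>1,\\
\beta^t\vee(\alpha^t\wedge\mathbf X\,\psi^{t/\lambda})&\text{if }0<t\le1,\\
\top&\text{if }t=0\text{ and }\psi\text{ is weak},\\
\alpha^0\,\mathbf U^{\mathsf{tick}}\,\beta^0&\text{if }t=0\text{ and }\psi\text{ is strict}.
\end{cases}
$$
The first line ends the recursion. In the last line, $\mathsf{tick}$ is a new proposition and
$$\eta\,\mathbf U^{\mathsf{tick}}\,\zeta:=(\eta\wedge\neg\mathsf{tick})\,\mathbf U\,\Big(\zeta\vee\big(\eta\wedge\mathbf X((\eta\wedge\neg\mathsf{tick})\,\mathbf U\,\zeta)\big)\Big).$$
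This says that $\eta\,\mathbf U\,\zeta$ has a witness $h_i$ with at most one tick among $h_0,\dots,h_{i-1}$. New temporal operators inherit the annotation of $\psi$. Storing each $\psi^t$ once gives a translation of exponential size.

The proposition $\mathsf{tick}$ is interpreted by a set of histories. Such a set is an *$M$-clock* if, along every infinite word, it contains infinitely many prefixes, and their lengths $i_1<i_2<\cdots$ satisfy $M\le i_{j+1}-i_j\le2M$ for all $j\ge0$, where $i_0=0$.

Below, "for large $M$" means for all $M$ beyond a bound that depends only on the instance. The algorithm never needs this bound.

**Lemma 1.** *For every $\psi$ and $t\in T_\psi$ there are sequences $(l_M)$ and $(u_M)$ tending to $t$, strictly from above if $\psi$ is strict and strictly from below if $\psi$ is weak, with the following property. For large $M$, every $M$-clock, and all $\chi$ and $h$,*
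$$[\![\psi]\!]_\chi(h)>u_M\ \Longrightarrow\ \psi^t\text{ holds at }(\chi,h)\ \Longrightarrow\ [\![\psi]\!]_\chi(h)\ge l_M .$$

*Proof.* We use induction on $\psi$ and, for a discounted until, downward induction on $t$, starting from the case $t>1$. We omit the index $M$.

For propositions and for the two constant cases of $\mathbf U_\lambda$, take $l=u=t\pm1/M$ with the required sign.

For $\neg\alpha$, take $l=1-u'$ and $u=1-l'$, where $l',u'$ belong to $\alpha$ and $1-t$.

For $\vee$, $\exists$, $\mathbf X$ and $\mathbf U$, take the least $l$ and the greatest $u$ of the arguments. Each of these operators is a supremum of finite minima. If the value exceeds $u$, all entries of some minimum exceed $u$, which gives a Boolean witness. Conversely, a Boolean witness gives a minimum whose entries are all at least $l$.

For $\psi=\alpha\,\mathbf U_\lambda\,\beta$ and $0<t\le1$, the same argument applies to the identity
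$$[\![\psi]\!](h)=\max\Big([\![\beta]\!](h),\ \min\big([\![\alpha]\!](h),\ \lambda[\![\psi]\!](h_1)\big)\Big).$$
For its last entry, use the sequences of $\psi$ and $t/\lambda$, multiplied by $\lambda$.

There remains a strict $\psi=\alpha\,\mathbf U_\lambda\,\beta$ with $t=0$. From the sequences of $\alpha$ and $\beta$ at $0$, form
$$u=\max(u^\alpha,u^\beta,\lambda^M),\qquad l=\lambda^{4M}\min(l^\alpha,l^\beta).$$
Both are positive and tend to $0$.

If the value exceeds $u$, so does the term of some index $i$. Then $\lambda^i>\lambda^M$, so $i<M$ and at most one of $h_0,\dots,h_{i-1}$ is a tick. By induction $\beta^0$ holds at $h_i$ and $\alpha^0$ holds earlier, so $\psi^0$ holds.

Conversely, a witness $i$ for $\psi^0$ satisfies $i<4M$, because any $4M$ consecutive histories contain two ticks. By induction its term is at least $l$. ∎

**Corollary 1.** *For large $M$ and every $M$-clock:*

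1. *if $t<t'$ are in $T_\psi$, then $\psi^{t'}$ implies $\psi^t$;*
2. *if $\psi$ is closed, then $\psi^t$ holds at $h$ if and only if $[\![\psi]\!](\mathrm{last}(h))\rhd_\psi t$.*

*Proof.* For (1), the sequence $l_M$ of $t'$ eventually exceeds the sequence $u_M$ of $t$. For (2), $\psi$ takes finitely many values $x$. If $x\rhd_\psi t$, then eventually $x>u_M$. Otherwise, eventually $x<l_M$. ∎

#### From Boolean formulas to NPT

For a block $\gamma$, the *encoding* of a clock, an assignment $\chi$ and a history $h$ is the tree whose node $w\in V^*$ carries three items: the position $\mathrm{last}(hw)$, the tick bit of $hw$, and the actions $\chi(s)(hw)$ of the free variables $s$ of $\gamma$.

The *table* of a closed block $\gamma$ records whether $[\![\gamma]\!](v)\rhd_\gamma t$, for all $v\in V$ and $t\in T_\gamma$.

**Lemma 2.** *Let $\gamma=\exists\bar s\,\psi$ have rank $r$, and let $t\in T_\gamma$. Given the tables of the closed blocks inside $\psi$, one can build in $r$-exponential time an NPT with $(r-1)$-exponentially many priorities and the following property. For large $M$, it accepts the encoding of an $M$-clock, $\chi$ and $h$ if and only if $\gamma^t$ holds at $(\chi,h)$.*

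*Proof.* We use induction on $r$, treating the translations of the outermost blocks of $\psi$ as atoms. Every subformula of $\psi^t$ is a Boolean combination of *elementary* ones, namely atoms and formulas that start with $\mathbf X$ or $\mathbf U$. These fall into $O(n)$ chains, each ordered by the threshold $t'$:

* the formulas $\alpha^{t'}$, for each $\alpha$ that is a block or starts with $\mathbf X$ or $\mathbf U$;
* the formulas $\mathbf X\alpha^{t'/\lambda}$ with $t'>0$, for each discounted until $\alpha$;
* singletons for the propositions, for $\mathsf{tick}$, and for the three temporal formulas in each $\mathbf U^{\mathsf{tick}}$.

A *type* declares an initial segment of each chain true and the rest false. It thereby gives a truth value to every subformula. There are only $(2^{O(n^3)})^{O(n)}$ types. By Corollary 1(1), for large $M$ the actual truth values at any history form a type.

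Consider encodings that also carry actions for $\bar s$. The automaton guesses a type at each node, with $\psi^t$ true at the root, and checks the following. Here $b$ is the annotation of the operator concerned, and the label of a node determines its $b$-successor.

1. Propositions, $\mathsf{tick}$ and closed blocks agree with the label and the tables.
2. $\mathbf X\eta$ is true exactly when $\eta$ is true at the $b$-successor.
3. $\eta\,\mathbf U\,\zeta$ is true exactly when $\zeta$ is true, or $\eta$ is true and $\eta\,\mathbf U\,\zeta$ is true at the $b$-successor.
4. No branch eventually follows $b$-successors forever with $\eta\,\mathbf U\,\zeta$ true and $\zeta$ false.
5. Each translated non-closed block has its declared value. To check this, launch its automaton, given by induction, or the dual of that automaton.

The actual truth values pass these checks, using Corollary 1(2) for the first. Conversely, induction on subformulas shows that any guess passing them is correct. Only until needs comment. If it holds, check 3 propagates it backwards from a witness. If it fails but is declared true, check 3 propagates it forwards forever with $\zeta$ false, which violates check 4.

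Check 4 asks that each branch contain, for each until, infinitely many edges on which that until is not postponed. A counter cycling through the exponentially many untils makes this one Büchi condition. So checks 1–4 give an NPT of exponential size with two priorities.

If $r=1$, check 5 is empty. If $r>1$, it yields an APT of $(r-1)$-exponential size, which (A) converts into an NPT within the stated bounds.

Finally, let the NPT guess the actions for $\bar s$. These guesses are exactly the restrictions of strategies to $h$ and its extensions, and truth at $h$ depends only on those restrictions. ∎

#### Removing the clock

For a closed block, an encoding rooted at a position $v$ is determined by the clock alone. We may therefore speak of an automaton accepting a clock from $v$.

**Lemma 3.** *Let $\mathcal N$ be an NPT and $v\in V$. Suppose that either $\mathcal N$ accepts every $M$-clock from $v$ for all large $M$, or it rejects every $M$-clock from $v$ for all large $M$. Which case holds is decided by a parity game of size polynomial in $|\mathcal N|$ and $|V|$, with two more priorities than $\mathcal N$.*

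*Proof.* Add a rejecting sink if necessary, so that a transition is always available. Two players, Automaton and Pathfinder, start at $v$ in the initial state of $\mathcal N$. Pathfinder initially holds a token. Each round has three moves.

1. The holder keeps the token or passes it to the opponent. The round is a tick exactly when Automaton passes.
2. Automaton chooses a transition of $\mathcal N$ for the current state, position and tick bit.
3. Pathfinder chooses a direction, which fixes the next position and state.

A player who keeps the token forever loses. If the token is passed infinitely often, Automaton wins exactly when the sequence of states is accepting.

To make this a parity game, record the largest priority $c$ seen since the previous pass. A round has priority $c+2$ if the token is passed, $1$ if Automaton keeps it, and $0$ if Pathfinder keeps it. Let $N$ be the number of configurations (state, position, holder, $c$).

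By (B), the winner has a positional winning strategy. Under it, the winner always passes within $N$ rounds of receiving the token. Otherwise a configuration would repeat while the winner holds the token, and the opponent could repeat that cycle forever. Fix a large $M>N$.

Suppose Automaton wins. Let Pathfinder always pass in his $M$-th round of holding the token, and let his directions range over all possibilities. Automaton's answers define a set of ticks and a run on the whole tree. The gaps between ticks lie between $M$ and $M+N\le2M$, and the run is accepting. So $\mathcal N$ accepts an $M$-clock from $v$.

Suppose Pathfinder wins. Then $\mathcal N$ rejects the $M$-clock that ticks at lengths $M,2M,\dots$. Otherwise Automaton could follow an accepting run and pass in exactly those rounds, since Pathfinder always returns the token within $N<M$ rounds. She would then win, a contradiction. ∎

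**Theorem 2.** *Fix $k\ge0$, and let the functions in $\mathcal D$ be exponential with rational factors. Model checking sentences with at most $k$ alternations under perfect recall is in $(k+1)$-EXPTIME and is $k$-EXPSPACE-hard.*

*Proof.* Compute the tables of the closed blocks from the inside out. For a closed block $\gamma$ and $t\in T_\gamma$, Lemma 2 gives an NPT of $(k+1)$-exponential size with $k$-exponentially many priorities. By Corollary 1(2), for large $M$ it accepts an $M$-clock from $v$ exactly when $[\![\gamma]\!](v)\rhd_\gamma t$. So Lemma 3 applies, and (B) yields this table entry in $(k+1)$-exponential time. There are exponentially many entries in all.

The sentence $\varphi$ is a Boolean combination of propositions and closed blocks, so the tables determine $\varphi^\vartheta$ at $v_\iota$. Since $\varphi$ is weak and closed, Corollary 1(2) shows that this decides $[\![\varphi]\!](v_\iota)\ge\vartheta$.

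For hardness, take a sentence $Q_1q_1\cdots Q_mq_m\,\eta$ of quantified propositional temporal logic, where $\eta$ is in LTL and the prefix starts with $\exists$ and has $k$ switches. Deciding its truth is $k$-EXPSPACE-hard, where $0$-EXPSPACE means PSPACE [Sistla et al., 1987]. On $\mathcal G_0$, consider
$$\exists z\,Q_1s_1\cdots Q_ms_m\,(a,z)\,\eta\big[q_i:=(a,s_i)\mathbf Xp\big].$$
Along the play of $z$, the actions of $s_i$ spell out an arbitrary sequence of truth values for $q_i$. So this sentence has value $1$ if the given one is true, and $0$ otherwise. It has at most $k$ alternations. ∎

**Remark 2.** Mittelmann et al. write "$(k+1)$-EXPTIME and $k$-EXPSPACE". The second bound is taken from Mogavero et al. [2014], where it is a hardness result, and we have read it that way. As an upper bound for $k=1$ it would give EXPSPACE = 2EXPTIME, because one alternation expresses LTL realizability, which is 2EXPTIME-hard [Rosner, 1992]. If $k$ instead counts nested blocks, Theorem 2 gives $k$-EXPTIME, and both of their bounds hold as upper bounds.

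## 6 Conclusion and Discussion

We proved the $(k+1)$-EXPTIME bound for perfect recall and rational exponential discounting by treating values and automata separately. A discounted until unfolds finitely at every positive threshold. At threshold zero it asks for a uniform waiting bound, and one clock provides that bound for all subformulas and strategies at once. The token game then removes the clock at polynomial cost.

We used exponential discounting for the one-step identity in Lemma 1 and for counting thresholds. Other discounting functions would need their own unfolding and count, and we claim no perfect-recall bound for them.
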